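\documentclass[11pt]{article}
\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Conditional strategy equilibrium against all coalitions but one}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study finite games with $n\geq 3$ players, each with at least two actions, in which every player conditions her action on those of the others and a disagreement yields the worst payoff. Bastianello and Ismail proved that some pure conditional strategy profile resists all unilateral deviations. We prove that some Pareto optimal profile resists all coalitions except one, of size $n-1$, which can be named in advance. The exception is unavoidable in general, but it is unnecessary in almost all large games with independent atomless payoffs. We also find the exact coalition size up to which every outcome of every game can be supported.
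\end{abstract}

\section{Introduction}\label{sec:intro}

A Nash equilibrium is safe against a player who changes her mind alone. When players can make binding conditional promises, this is a modest guarantee, since those who can coordinate their promises can presumably coordinate their deviations too. It is therefore natural to ask how many coalitions an agreement can withstand.

An example suggests the answer. Ann and at least two of her friends are planning a trip, and Ann's favorite outcome is that everybody goes. They make the following promises.
\begin{itemize}
\item Ann: ``I go exactly when the number of others who stay home is \textit{even}.''
\item Each friend: ``I go exactly when the number of others who stay home is \textit{zero or odd}.''
\end{itemize}
If Ann and just one friend keep their word, then the only consistent outcome is that everybody goes. Ann has no reason to break her word. So a group that wants another outcome has to recruit every one of her friends.

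Such promises are the \textit{conditional strategies} of \citet{BI}: functions $s_i:A_{-i}\to A_i$ from the actions of the others to one's own. The outcome is a fixed point of the submitted functions. If no fixed point is best for everybody, then the players \textit{disagree} and receive the worst payoff. The main theorem of that paper says that a pure equilibrium always exists. For coalitions, the authors prove existence with two players, or when two players share a favorite outcome, and they give a three-person game in which no equilibrium resists all coalitions.

This note determines how far the existence theorem extends to coalitions. Throughout, games are finite and every player has at least two actions. Until Section~\ref{sec:general}, a disagreement yields the worst payoff. Theorem~\ref{thm:existence} shows that for $n\geq3$ and any player $d$ there is a Pareto optimal equilibrium from which no coalition other than $N\setminus\{d\}$ can profitably deviate. The number of coalitions that can be deterred in every game thus rises to $2^n-2$, out of $2^n-1$. Theorem~\ref{thm:sharp} shows that this is optimal for all sizes of the action sets. Together they identify the families of coalitions against which an equilibrium always exists.

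Theorem~\ref{thm:existence} chooses the outcome to be supported. Our Folk Theorem (Theorem~\ref{thm:folk}) concerns arbitrary outcomes. If player $i$ has $m_i$ actions and $M=\prod_i m_i$, then every outcome of every game can be supported against coalitions of size at most $k$ if and only if
\begin{equation}\label{eq:threshold}
k+1\;\leq\;\frac{M}{M-1}\sum_{i=1}^n\Big(1-\frac1{m_i}\Big).
\end{equation}

We then turn to strong conditional equilibria, which resist all coalitions. Theorem~\ref{thm:tree} characterizes the outcomes that can be supported so that no coalition can even create a fixed point that its members prefer. This requirement implies strong equilibrium, and differs from it only in the treatment of lone deviators. The sole obstruction is a tree in an explicit graph. As a consequence, when $n\geq 3$ and each player's payoffs are drawn independently from an atomless distribution, a strong conditional equilibrium exists with probability tending to one as $M\to\infty$ (Theorem~\ref{thm:random}).

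Finally, \citet{BI} prove existence for two players when a disagreement pays an average of payoffs. Theorem~\ref{thm:average} shows that this fails for every $n\geq3$, even for unilateral deviations. Hence the assumption on disagreements in Theorem~\ref{thm:existence} cannot simply be dropped.

\subsection{A brief review of related work}\label{sec:literature}

Conditional commitments appear in the metagames of \citet{howard}, the program equilibrium of \citet{tennenholtz}, and the commitment devices of \citet{kalai}. Stability against coalitions in the sense of \citet{aumann} has been studied for mediators by \citet{MT}, and for conditional contributions to public goods by \citet{heitzig}.

Apart from \citet{BI}, the closest work is \citet{GH}. In their reaction-function games a player evaluates a profile by her favorite fixed point. They prove existence and a two-player folk theorem. They also show that every outcome can be supported if $n\geq4$, as Bastianello and Ismail had remarked, or if $n=3$ and everybody has at least three actions. These results concern unilateral deviations. The case $k=1$ of Theorem~\ref{thm:folk} contains the last of them and settles the remaining three-player cases.

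We borrow three ideas from \citet{BI}. For $n=3$, the profile in our Theorem~\ref{thm:existence} is the one in the proof of their Theorem~3. Our contribution there is to read it as a parity rule, which extends to any $n$ and deters coalitions. The game in Theorem~\ref{thm:sharp} generalizes their three-person example. Lemma~\ref{lem:block} uses the device, from their Theorem~4, by which two players exclude all fixed points but one.

A conditional strategy is formally a strategy in a hat guessing game, where parity rules and orientation arguments are standard; see \citet{feige} and \citet{butler}. \citet{kokhas} use Hall's theorem to treat unequal numbers of colors, and \citet{he} combine it with the Loomis--Whitney inequality. We use the same two tools in Theorem~\ref{thm:folk}. There all players must be right at one prescribed profile and few may be right at any other, which calls for the sharp estimate in Lemma~\ref{lem:lines}.

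Section~\ref{sec:definition} sets up the model. Section~\ref{sec:results} proves the existence theorem, its optimality, and the Folk Theorem. Section~\ref{sec:strong} deals with strong equilibria, and Section~\ref{sec:general} with other disagreement payoffs.

\section{Conditional strategies and coalitions}\label{sec:definition}

A game consists of a set $N=\{1,\dots,n\}$ of $n\geq2$ players, finite action sets $A_i$ with $m_i=|A_i|\geq2$, and utilities $u_i:A\to\mathbb R_+$, where $A=\times_{i\in N}A_i$.\footnote{A player with one action has only one conditional strategy, and we leave such players out.} We write $M=|A|$. A conditional strategy of player $i$ is a function $s_i:A_{-i}\to A_i$. All strategies in this note are pure.

Given $s=(s_i)_{i\in N}$, player $i$ \textit{accepts} $a\in A$ if $s_i(a_{-i})=a_i$, and \textit{rejects} it otherwise. Let $R_s(a)$ be the set of players who reject $a$. A \textit{fixed point} is a profile that nobody rejects. We say that $s$ \textit{supports} $\bar a$ if $\bar a$ is a fixed point and $u_i(\bar a)\geq u_i(a)$ for every player $i$ and every fixed point $a$. In this case $s$ is an \textit{agreement} and $U_i(s)=u_i(\bar a)$. If $s$ supports no profile, then it is a \textit{disagreement} and $U_i(s)=0$ for all $i$.

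\begin{remark}\label{rem:lines}
Call a set $A_i\times\{a_{-i}\}$ an $i$-line. There are $M/m_i$ of them, and two distinct lines share at most one profile. Choosing $s_i$ amounts to choosing, freely, one accepted profile on each $i$-line.
\end{remark}

A \textit{coalition} is a non-empty set $C\subseteq N$. A \textit{profitable deviation} of $C$ from $s$ is a tuple $s'_C$ with $U_i(s'_C,s_{-C})>U_i(s)$ for all $i\in C$.

\begin{definition}
A profile $s$ is a $k$-strong conditional equilibrium if no coalition of size at most $k$ has a profitable deviation from $s$.
\end{definition}

The cases $k=1$ and $k=n$ are the \textit{conditional strategy equilibrium} and the \textit{strong conditional equilibrium} of \citet{BI}. Our constructions rule out a somewhat larger class of objections.

\begin{definition}
A coalition $C$ blocks $s$ if there is $a\in A$ such that $R_s(a)\subseteq C$ and $u_i(a)>U_i(s)$ for all $i\in C$.
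\end{definition}

That is, $C$ can create a fixed point that all its members prefer, whether or not the result is an agreement. For a single player facing an agreement, this is the notion of profitable deviation in \citet{GH}.

\begin{lemma}\label{lem:block}
If $C$ has a profitable deviation from $s$, then $C$ blocks $s$. The converse holds if $|C|\geq2$.
\end{lemma}

\begin{proof}
A profitable deviation gives the deviators positive payoffs, so the new profile supports some $a$. The players outside $C$ accept $a$ under $s$. Hence $C$ blocks $s$.

Conversely, suppose that $C$ blocks $s$ by means of $a$, and take distinct $i,j\in C$. Every other member $l$ plays the constant $a_l$. Players $i$ and $j$ respond to a profile $b$ as follows. If $b_{-ij}=a_{-ij}$, they play $a_i$ and $a_j$. Otherwise, $i$ plays $a_i$ if and only if $b_j=a_j$, while $j$ plays $a_j$ if and only if $b_i\neq a_i$. In the first case they both accept $b$ only if $b=a$, and in the second case they never both accept $b$. Since $R_s(a)\subseteq C$, the profile $a$ is now the unique fixed point, so the deviation is profitable.
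\end{proof}

\section{Results}\label{sec:results}

\begin{theorem}[Existence]\label{thm:existence}
Let $n\geq3$ and $d\in N$. Every game has a conditional strategy profile $s$ with a unique fixed point, which is Pareto optimal, such that no coalition other than $N\setminus\{d\}$ blocks $s$ or has a profitable deviation from $s$. In particular, $s$ is an $(n-2)$-strong conditional equilibrium.
\end{theorem}

\begin{proof}
Among the maximizers of $u_d$, let $\bar a$ maximize $\sum_i u_i$. Then $\bar a$ is Pareto optimal. For each $i$ fix $a'_i\neq\bar a_i$. Let $h(a)$ be the number of coordinates in which $a$ differs from $\bar a$, and define $h(a_{-i})$ in the same way. For player $d$ and for each $j\neq d$, put
\[
s_d(a_{-d})=\begin{cases}\bar a_d&\text{if $h(a_{-d})$ is even,}\\ a'_d&\text{otherwise,}\end{cases}
\qquad
s_j(a_{-j})=\begin{cases}\bar a_j&\text{if $h(a_{-j})$ is zero or odd,}\\ a'_j&\text{otherwise.}\end{cases}
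\]

Everybody accepts $\bar a$. If $d$ accepts $a$, then $h(a)$ is even. If $j\neq d$ accepts $a$, then $a=\bar a$ or $h(a)$ is odd. Therefore
\begin{equation}\label{eq:parity}
\text{for every } a\neq\bar a,\qquad d\in R_s(a)\quad\text{or}\quad N\setminus\{d\}\subseteq R_s(a).
\end{equation}
In particular, $\bar a$ is the unique fixed point and $U(s)=u(\bar a)$.

Now suppose that $C$ blocks $s$ by means of $a$. Then $a\neq\bar a$, and $d\notin C$ because $\bar a$ maximizes $u_d$. As $R_s(a)\subseteq C$, (\ref{eq:parity}) forces $C=N\setminus\{d\}$. Lemma~\ref{lem:block} completes the proof.
\end{proof}

The next theorem shows that one coalition of size $n-1$ has to be given up, however many actions the players have.

\begin{theorem}[Optimality]\label{thm:sharp}
Fix $n\geq3$, the action sets, and a family $\mathcal C$ of coalitions. The following are equivalent.
\begin{enumerate}
\item[(i)] Every game on $A$ has a conditional strategy profile from which no coalition in $\mathcal C$ has a profitable deviation.
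\item[(ii)] There is a player $d$ with $N\setminus\{d\}\notin\mathcal C$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:existence}, (ii) implies (i). For the converse we construct a game in which every $s$ admits a profitable deviation by some coalition $N\setminus\{i\}$.

Label two actions of each player $0$ and $1$, and read indices modulo $n$. Consider the $i$-line
\[
L_i=\{a\in A : a_{i+1}=1,\ a_l=0\text{ for all } l\notin\{i,i+1\}\}.
\]
These lines are pairwise disjoint. Indeed, let $i\neq j$. Since $n\geq 3$, we may assume $j\neq i+1$, exchanging $i$ and $j$ if necessary. Then coordinate $i+1$ equals $1$ on $L_i$ and $0$ on $L_j$.

On $L_i$, let $u_j$ be the number in $\{1,\dots,n\}$ congruent to $i-j+1$ modulo $n$. Off these lines all payoffs are zero. Passing from $L_{i-1}$ to $L_i$ raises the payoff of every $j\neq i$ by one.

For any $s$, the vector $U(s)$ is either zero or the payoff vector of one of the lines. In both cases there is an $i$ such that every $j\neq i$ gets more than $U_j(s)$ on $L_i$. Player $i$ accepts some profile of $L_i$, so $N\setminus\{i\}$ blocks $s$. It has at least two members, so it has a profitable deviation by Lemma~\ref{lem:block}.
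\end{proof}

We next ask when all outcomes can be supported. Put
\[
\sigma=\sum_{i\in N}\frac1{m_i},\qquad c=\frac{n-\sigma}{M-1}>0.
\]
We use the inequality of \citet{LW}: if $Z\subseteq A$ meets exactly $p_i$ of the $i$-lines for each $i$, then $|Z|^{n-1}\leq\prod_i p_i$.

\begin{lemma}\label{lem:lines}
Every proper subset $Y$ of $A$ contains at most $(\sigma-c)|Y|$ lines.
\end{lemma}

\begin{proof}
First, we show that whenever $1/m_i\leq y_i\leq1$ for all $i$,
\begin{equation}\label{eq:box}
\sum_{i\in N} y_i-\sigma\;\geq\; c\Big(M\prod_{i\in N}y_i-1\Big).
\end{equation}
Both sides are affine in each variable separately, so it suffices to check the vertices of the box. Let $y_i=1$ for $i\in T$ and $y_i=1/m_i$ otherwise. If $T=\emptyset$, both sides vanish. If not, (\ref{eq:box}) says that $g(T)\geq c=g(N)$, where
\[
g(T)=\frac{\sum_{i\in T}(1-1/m_i)}{M_T-1},\qquad M_T=\prod_{i\in T}m_i.
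\]
Adding a player $j$ to $T$ increases the numerator by $(m_j-1)/m_j$ and the denominator by $M_T(m_j-1)$. The ratio of these increments is $1/(m_jM_T)\leq 1/(2M_T)<g(T)$. So $g$ decreases as $T$ grows, which proves (\ref{eq:box}).

Second, let $Z=A\setminus Y$ and $z=|Z|\geq1$, and let $p_i$ be the number of $i$-lines meeting $Z$. The numbers $y_i=p_i/z$ lie in $[1/m_i,1]$, and $\prod_i y_i\geq1/z$ by the Loomis--Whitney inequality. Multiplying (\ref{eq:box}) by $z$ gives $\sum_i p_i\geq\sigma z+c(M-z)$. The number of lines contained in $Y$ is therefore
\[
\sigma M-\sum_{i\in N} p_i\leq(\sigma-c)(M-z)=(\sigma-c)|Y|.\qedhere
\]
\end{proof}

\begin{theorem}[$n$-player Folk theorem]\label{thm:folk}
Fix the action sets and an integer $1\leq k\leq n$. Inequality (\ref{eq:threshold}) holds if and only if, in every game on $A$, every $\bar a\in A$ is supported by a $k$-strong conditional equilibrium. When it holds, the equilibrium can be chosen independently of the utilities, so that no coalition of size at most $k$ blocks it.
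\end{theorem}

\begin{proof}
First, suppose that (\ref{eq:threshold}) holds. Its right-hand side equals $n-\sigma+c$, so the integer $r=n-k-1$ satisfies
\[
r\geq\sigma-c=\frac{\sigma M-n}{M-1}\geq 0.
\]
Fix $\bar a$. Form a bipartite graph with the lines not containing $\bar a$ on one side, and $r$ copies of each profile $a\neq\bar a$ on the other. Join each line to all copies of its profiles. A family of these lines with union $Y$ has $r|Y|$ neighbors. Since $\bar a\notin Y$, the family has at most $r|Y|$ members by Lemma~\ref{lem:lines}. Thus every family has at least as many neighbors as members, and the theorem of \citet{hall} gives a matching that covers all these lines.

On each such line accept the matched profile, and on each line through $\bar a$ accept $\bar a$. By Remark~\ref{rem:lines} this defines a profile $s$. Every $a\neq\bar a$ is accepted by at most $r$ players, so $|R_s(a)|\geq k+1$. Hence $\bar a$ is the unique fixed point and no coalition of size at most $k$ blocks $s$. By Lemma~\ref{lem:block}, $s$ is $k$-strong.

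Second, consider the game in which everybody gets $0$ at $\bar a$ and $1$ elsewhere, and suppose that a $k$-strong conditional equilibrium $s$ supports $\bar a$. Let $a\neq\bar a$. Then $a$ is not a fixed point, so $R_s(a)$ is a coalition. If each of its members $i$ switches to the constant $a_i$, then $a$ becomes a fixed point. It is best for everybody, so the deviation is profitable. Hence $|R_s(a)|\geq k+1$. Player $i$ rejects exactly $M(1-1/m_i)$ profiles, so
\[
(k+1)(M-1)\leq\sum_{a\in A}|R_s(a)|=M\sum_{i\in N}\Big(1-\frac1{m_i}\Big).\qedhere
\]
\end{proof}

For example, (\ref{eq:threshold}) reduces to $k\leq\lfloor n/2\rfloor-1$ if everybody has two actions, and to $k\leq n-2$ if everybody has at least $n$ actions. With two actions each, the freedom to choose the outcome in Theorem~\ref{thm:existence} thus roughly doubles the size of the coalitions that can be deterred.

\begin{corollary}[Unilateral deviations]
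Let $m_1\leq\dots\leq m_n$. Every outcome of every game on $A$ is supported by a conditional strategy equilibrium if and only if either $n\geq4$, or $n=3$ and $(m_1,m_2,m_3)$ is neither $(2,3,3)$ nor of the form $(2,2,m)$.
\end{corollary}

To see this, take $k=1$ in (\ref{eq:threshold}). It holds for $n\geq4$ and fails for $n=2$. For $n=3$ it reads $(\sigma-1)M\leq2$. The triples with $\sigma>1$ are $(2,2,m)$, $(2,3,3)$, $(2,3,4)$ and $(2,3,5)$, for which $(\sigma-1)M$ equals $4$, $3$, $2$ and $1$, respectively.

\section{Strong equilibrium in $n$-person games}\label{sec:strong}

We now ask when the last coalition can be deterred as well. Fix $\bar a\in A$ and let
\[
P(a)=\{i\in N : u_i(a)>u_i(\bar a)\},\qquad X=\{a\in A : P(a)\neq\emptyset\}.
\]
Let $H$ be the bipartite graph whose vertices are the profiles in $X$ and all the lines, and in which $a\in X$ is joined to the $i$-line through $a$ for each $i\notin P(a)$. The edges at $a$ thus record who is willing to veto $a$. A line is \textit{full} if it is joined to every profile it contains.

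\begin{definition}
A blocking tree for $\bar a$ is a connected component of $H$ that has no cycle and all of whose lines are full.
\end{definition}

The simplest blocking tree is a single profile that everybody prefers to $\bar a$. The next simplest is an $i$-line at every profile of which exactly the players other than $i$ gain, as in the proof of Theorem~\ref{thm:sharp}.

\begin{theorem}[Characterization]\label{thm:tree}
Let $\bar a$ be an action profile of an $n$-person game.
\begin{enumerate}
\item[(i)] There is a profile $s$ that supports $\bar a$ and that no coalition blocks if and only if $\bar a$ has no blocking tree. Any such $s$ is a strong conditional equilibrium.
\item[(ii)] If $\bar a$ has a blocking tree all of whose profiles satisfy $|P(a)|\geq2$, then no strong conditional equilibrium supports $\bar a$.
\end{enumerate}
\end{theorem}

\begin{proof}
First, suppose that $s$ supports $\bar a$ and that there is a blocking tree, with $p$ profiles and set of lines $\mathcal L$. Counting its edges gives $\sum_{\ell\in\mathcal L}|\ell|=p+|\mathcal L|-1$, that is,
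\[
\sum_{\ell\in\mathcal L}(|\ell|-1)=p-1.
\]
On an $i$-line $\ell$, player $i$ rejects exactly $|\ell|-1$ profiles. So some profile $a$ of the tree is accepted on every line joined to it. This means that $R_s(a)\subseteq P(a)$, so $P(a)$ blocks $s$. This proves necessity in (i). By Lemma~\ref{lem:block} it also proves (ii).

Second, suppose that there is no blocking tree. We assign each $a\in X$ to a line joined to it, in such a way that no line receives all its profiles. Take a component $K$ of $H$ and a spanning tree of $K$. There are two cases.

Case 1: $K$ contains a line $\ell_0$ that is not full. Let $a^0\in\ell_0$ be a profile not joined to $\ell_0$.

Case 2: all lines of $K$ are full. Then $K$ has a cycle, so some edge $\{a^0,\ell_0\}$ of $K$ lies outside the spanning tree.

In both cases, root the spanning tree at $\ell_0$ and assign each profile of $K$ to its parent. The root does not receive $a^0$. Any other line of $K$ does not receive its own parent, which is one of its profiles. So the assignment is as required.

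On each line accept a profile not assigned to it, choosing $\bar a$ on the lines through $\bar a$. This is possible because $\bar a\notin X$. In the resulting $s$, the profile $\bar a$ is a fixed point and every $a\in X$ is rejected by a player outside $P(a)$. All fixed points thus lie outside $X$, so $s$ supports $\bar a$. A coalition $C$ blocking $s$ by means of $a$ would satisfy $R_s(a)\subseteq C\subseteq P(a)$ with $a\in X$, which is impossible. Finally, $s$ is a strong conditional equilibrium by Lemma~\ref{lem:block}.
\end{proof}

\begin{remark}
The graph $H$ has $O(nM)$ vertices and edges, so the condition in (i) can be tested in a number of steps linear in the size of the payoff table. The theorem does not decide whether a strong conditional equilibrium supports $\bar a$ when blocking trees exist and each contains a profile with $|P(a)|=1$. The reason is that a lone deviator may be unable to remove competing fixed points.
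\end{remark}

\begin{corollary}[$n$-player sufficient condition]\label{cor:sufficient}
Suppose that $\bar a$ maximizes $u_d$ and that every $d$-line contains at least two profiles $a$ with $P(a)\neq N\setminus\{d\}$. Then a strong conditional equilibrium supports $\bar a$.
\end{corollary}

\begin{proof}
Suppose that there is a blocking tree, and root it at a profile. Player $d$ never gains, so each profile of the tree is joined to its $d$-line. Let $\ell$ be a line farthest from the root. Its $|\ell|-1\geq1$ children are joined to $\ell$ only. Hence $\ell$ is a $d$-line and these children satisfy $P(a)=N\setminus\{d\}$, contrary to the hypothesis. Now apply Theorem~\ref{thm:tree}.
\end{proof}

Theorem~4 of \citet{BI} is the special case in which $\bar a$ also maximizes the utility of a second player. Such a coincidence is rare when there are many more profiles than pairs of players and payoffs are random. By contrast, the hypothesis of Corollary~\ref{cor:sufficient} is typical.

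\begin{theorem}[Almost all large games]\label{thm:random}
Let $n\geq3$ and $m=\max_i m_i$. Suppose that the $nM$ payoffs are independent and that $u_i(a)$ has a continuous distribution function $F_i$ on $\mathbb R_+$, the same for all $a$. Then the probability that there is no Pareto optimal strong conditional equilibrium is at most
\[
\sqrt M\,\Big(\frac2{m+1}\Big)^{n-1}\;\leq\;\frac4{\sqrt m}\,\Big(\frac{2\sqrt2}3\Big)^{n-3}.
\]
It therefore tends to zero as $M\to\infty$.
\end{theorem}

\begin{proof}
Choose $d$ with $m_d=m$. Almost surely $u_d$ has a unique maximizer $\bar a$, which is then Pareto optimal. Since $\bar a$ is independent of the payoffs of the other players, the variables $q_j=1-F_j(u_j(\bar a))$, $j\neq d$, are independent and uniform on $[0,1]$. Let $Q=\prod_{j\neq d}q_j$.

Conditionally on $\bar a$ and $u(\bar a)$, the events $P(a)=N\setminus\{d\}$ for $a\neq\bar a$ are independent, and each has probability $Q$. The event does not occur for $a=\bar a$. If the hypothesis of Corollary~\ref{cor:sufficient} fails, then it occurs at $m-1$ profiles of some $d$-line. There are $(M/m)\cdot m=M$ ways to choose the line and these profiles. So the conditional probability of failure is at most
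\[
\min\{1,MQ^{m-1}\}\leq\sqrt M\,Q^{(m-1)/2}.
\]
As $\mathbb E\,q_j^{(m-1)/2}=2/(m+1)$, taking expectations gives the first bound.

Since $M\leq m^n$, that bound is at most $\sqrt m\,\theta^{n-1}$, where $\theta=2\sqrt m/(m+1)$. The second bound follows from $\theta^2\leq4/m$ and $\theta\leq2\sqrt2/3<1$. Lastly, $M\to\infty$ forces $m+n\to\infty$.
\end{proof}

\section{Other disagreement payoffs}\label{sec:general}

Suppose now that a disagreement $s$ pays some amount $f_i(s)$ to player $i$. Each equilibrium constructed above to support a profile $\bar a$ keeps its properties as long as $f_i\leq u_i(\bar a)$ for all $i$. Indeed, a profitable deviation must then still be an agreement, so the deviators block.

\citet[Section~5]{BI} study a rule that need not satisfy this inequality. Let $D(s)$ be the set of fixed points of $s$ if there are any, and otherwise the set of profiles accepted by at least one player. The payoff $\pi_i(s)$ is $U_i(s)$ if $s$ is an agreement, and the average of $u_i$ over $D(s)$ if not. Their Theorem~5 gives a pure equilibrium for the payoffs $\pi_i$ in every two-person game. We show that two is the largest number of players for which this holds.

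\begin{theorem}[Non-existence under averaging]\label{thm:average}
For every $n\geq3$ there is an $n$-person game, with $n$ actions per player, that has no pure conditional strategy equilibrium for the payoffs $(\pi_i)_{i\in N}$.
\end{theorem}

\begin{proof}
Let $A_i=\mathbb Z/n\mathbb Z$ and $T_i=\{a:\sum_l a_l\equiv i \pmod n\}$. Every line contains exactly one profile of each $T_i$. Put $K=|T_i|=M/n$. Let
\[
p=(1,0,0,\dots,0)\in T_1,\qquad q=(0,1,1,0,\dots,0)\in T_2.
\]
Call the $1$-line through $p$ and the $2$-line through $q$ \textit{special}. They are disjoint. Since $(K-1)/(M-2)<1/2$, we can choose $x$ and $y$ with
\begin{equation}\label{eq:xy}
\frac{K-1}{M-1}<y<\frac{K-1}{M-2}<x<\frac{K-1/2}{M-1}<\frac12 .
\end{equation}
Let $u_i$ be the indicator function of $T_i$, except that
\[
u_1(p)=x,\qquad u_1(q)=\tfrac12,\qquad u_2(q)=y.
\]
A profile in $T_i\setminus\{p,q\}$ is called a \textit{top} of player $i$. It pays $1$ to her and $0$ to the others. Each non-special $i$-line contains exactly one top of $i$, and each top of $i$ lies on such a line.

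Suppose that $s$ is an equilibrium. By accepting exactly $T_i$, player $i$ obtains a positive payoff, whether or not there are fixed points. Hence $\pi_i(s)>0$ for all $i$.

First, $s$ has no fixed point. Otherwise $\pi(s)$ is the average of $u$ over a non-empty set $E$ of fixed points, and $E$ meets $T_3$ because $\pi_3(s)>0$. By accepting exactly $T_3$, player $3$ would then get $1$. So $\pi_3(s)=1$, which gives $E\subseteq T_3$ and $\pi_2(s)=0$, a contradiction.

Thus $\pi(s)$ is the average of $u$ over the set $D$ of accepted profiles. This set meets both $T_2$ and $T_3$, so $0<\pi_i(s)<1$ for all $i$. We only need deviations in which a player \textit{switches}, on one line, from the profile $b$ that she accepts to another profile $t$. If all the others accept $t$, then $t$ becomes the unique fixed point. Otherwise $t$ is added to $D$ if it was absent, and $b$ is removed if nobody else accepts it.

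Second, every top lies in $D$. If a top $t$ of player $i$ did not, she would gain by switching to it from $b$, as $u_i(t)=1$ exceeds both $\pi_i(s)$ and $u_i(b)$. Let $\nu(a)$ be the number of players who accept $a$. There are $nK=M$ lines, so
\begin{equation}\label{eq:excess}
\sum_{a\in D}(\nu(a)-1)=M-|D|\leq2.
\end{equation}

Third, no player $j$ is alone in accepting a profile $b$ with $u_j(b)=0$. Suppose otherwise, and let $t$ be the profile of $T_j$ on the $j$-line through $b$, so that $u_j(t)>0$. If switching to $t$ creates no fixed point, then it removes $b$ from $D$ or replaces $b$ by $t$, and $j$ gains. If it creates a fixed point and $t$ is a top, then $j$ gets $1$ and gains again. In the remaining case $t\in\{p,q\}$, the line is special, and $\nu(t)=n-1\geq2$. Then $|D|\geq M-1$, so by (\ref{eq:excess}) no other profile is accepted twice. A third profile $t'$ of this line is a top, so $\nu(t')=1$. Switching to $t'$ removes $b$ from $D$ and creates no fixed point, so $j$ gains once more.

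Fourth, every player accepts all her tops. Call a non-special $i$-line \textit{irregular} if player $i$ rejects her top on it. By the second and third steps, this top is accepted by at least two other players. By (\ref{eq:excess}), there are at most two irregular lines. Suppose that $\ell$ is one, with rejected top $t$. Each line on which $t$ is accepted is special or irregular, and at most one of them is special. So $t$ is accepted on an irregular line $\ell'$ of another player, whose rejected top is some $t'\neq t$. Likewise $t'$ is accepted on an irregular line other than $\ell'$, which must be $\ell$. The distinct lines $\ell$ and $\ell'$ then share two profiles, which is impossible.

Finally, consider the choices on the two special lines, the only lines on which $p$ or $q$ can now be accepted. Whatever these choices are, no profile is accepted more than twice, so there is no fixed point. The set $D$ consists of $A\setminus\{p,q\}$, together with $p$ if player $1$ accepts it and $q$ if player $2$ accepts it. Both $u_1$ and $u_2$ sum to $K-1$ over $A\setminus\{p,q\}$. By (\ref{eq:xy}), somebody gains in each of the four cases:
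\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|l|l}
$D\cap\{p,q\}$ & profitable switch & reason\\ \hline
$\emptyset$ & player 1 adds $p$ & $x>(K-1)/(M-2)$\\
$\{p\}$ & player 2 adds $q$ & $y>(K-1)/(M-1)$\\
$\{p,q\}$ & player 1 drops $p$ & $x<(K-1/2)/(M-1)$\\
$\{q\}$ & player 2 drops $q$ & $y<(K-1)/(M-2)$
\end{tabular}
\end{center}
This contradicts the assumption that $s$ is an equilibrium.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Aumann(1959)]{aumann}
Aumann, R.~J. (1959). Acceptable points in general cooperative $n$-person games. In \textit{Contributions to the Theory of Games IV}, pp.~287--324. Princeton University Press.

\bibitem[Bastianello and Ismail(2021)]{BI}
Bastianello, L. and M.~S. Ismail (2021). Conditional strategy equilibrium. arXiv:2103.06928, version of May 2022.

\bibitem[Butler et~al.(2008)]{butler}
Butler, S., M.~T. Hajiaghayi, R.~D. Kleinberg, and T.~Leighton (2008). Hat guessing games. \textit{SIAM Journal on Discrete Mathematics} 22(2), 592--605.

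\bibitem[Feige(2004)]{feige}
Feige, U. (2004). You can leave your hat on (if you guess its color). Technical report, Weizmann Institute.

\bibitem[Gudmundsson and Hougaard(2025)]{GH}
Gudmundsson, J. and J.~L. Hougaard (2025). Smart contracts and reaction-function games. arXiv:2506.14413, version of January 2026.

\bibitem[Hall(1935)]{hall}
Hall, P. (1935). On representatives of subsets. \textit{Journal of the London Mathematical Society} 10, 26--30.

\bibitem[He et~al.(2020)]{he}
He, X., Y.~Ido, and B.~Przybocki (2020). Hat guessing on books and windmills. arXiv:2010.13249.

\bibitem[Heitzig(2025)]{heitzig}
Heitzig, J. (2025). Provision of public goods via unilateral but mutually conditional commitments---mechanism, equilibria, and learning. \textit{Games} 16(6), 58.

\bibitem[Howard(1971)]{howard}
Howard, N. (1971). \textit{Paradoxes of Rationality}. MIT Press.

\bibitem[Kalai et~al.(2010)]{kalai}
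Kalai, A.~T., E.~Kalai, E.~Lehrer, and D.~Samet (2010). A commitment folk theorem. \textit{Games and Economic Behavior} 69(1), 127--137.

\bibitem[Kokhas et~al.(2020)]{kokhas}
Kokhas, K., A.~Latyshev, and V.~Retinsky (2020). Cliques and constructors in ``Hats'' game. arXiv:2004.09605.

\bibitem[Loomis and Whitney(1949)]{LW}
Loomis, L.~H. and H.~Whitney (1949). An inequality related to the isoperimetric inequality. \textit{Bulletin of the American Mathematical Society} 55, 961--962.

\bibitem[Monderer and Tennenholtz(2009)]{MT}
Monderer, D. and M.~Tennenholtz (2009). Strong mediated equilibrium. \textit{Artificial Intelligence} 173(1), 180--195.

\bibitem[Tennenholtz(2004)]{tennenholtz}
Tennenholtz, M. (2004). Program equilibrium. \textit{Games and Economic Behavior} 49(2), 363--373.

\end{thebibliography}

\end{document}
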